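# The Stochastic Response Dynamic Revisited: A Counterexample to the Convergence Theorem and Two Short Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandhi's main theorem on the stochastic response dynamic concerns continuous, strictly quasiconcave, Nash connected games. It asserts that, as the noise vanishes, the stationary distribution converges to a distribution on the Nash equilibria. We show that the theorem is false, so that no proof of it at full strength exists. In a Nash connected quadratic zero-sum game, every limit of the stationary distributions gives probability zero to the unique equilibrium. In a second game the distributions do not converge. We then give short proofs of two replacements. Under exactly the original hypotheses, the state at which Gandhi's annealing algorithm stops is close to an equilibrium, with an error probability exponentially small in the length of a stage. Under a stronger hypothesis, which covers games with a continuous potential, the stationary distributions do concentrate on the equilibria.

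## 1 Introduction

The stochastic response dynamic of Gandhi [6] is a decentralized method for finding pure Nash equilibria of continuous games. In each period one player draws a random action and adopts it with a logit probability that depends on the gain and on a noise level $T$. The resulting Markov chain has a stationary distribution $P^T$. Theorem 2 of [6] asserts that $P^T$ converges to a distribution on the equilibria as $T\to0$, provided the game is strictly quasiconcave and *Nash connected*. The latter means that single player improvements can lead from any state to states arbitrarily near the equilibria.

One would like a simple proof of this theorem. We cannot give one, because the theorem is false. Nash connectedness brings the process near equilibrium again and again, but it does not keep the process there. For the zero-sum game with payoff $40xy-x^2+y^2$ on $[-1,1]^2$, we prove that $P^T$ gives mass at most $144\,\epsilon^{1/3}$ to the $\epsilon$-ball around the unique equilibrium, for every $T>0$.

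The computational purpose of the theorem can still be achieved with no added hypothesis. The algorithm in [6] stops only after a long run of rejected candidates, and such runs are exponentially more likely near an equilibrium than elsewhere. This gives a direct proof that the algorithm finds an equilibrium, with no use of stationary distributions. We also prove that $P^T$ concentrates on the equilibria if the noiseless process always has some chance of entering a given neighborhood of them *and remaining there*.

The closest earlier work concerns the noiseless process, which is the better-reply dynamic of Friedman and Mezzetti [4]. Nash connectedness is a version of their weak finite improvement property, and of weak acyclicity in finite games [11]. Dindoš and Mezzetti [2] give a two player game, with a unique equilibrium and best replies of opposite slopes, in which the noiseless process does not converge. Our first example has the same source of instability, and priority for that idea is theirs. Nonconvergence of paths does not by itself refute Gandhi's theorem. Moves are rare near an equilibrium, so a nonconvergent path could still spend almost all its time there. What we add is a bound on that time which is uniform in the noise.

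Our second example adapts a phenomenon found for Gibbs measures by van Enter and Ruszel [10]. Our tools are standard: Doeblin's condition and drift inequalities [7], and Poincaré recurrence applied to limits of invariant measures, as in stochastic approximation [1, 3]. We use no result of [6].

Sections 2 and 3 define the games and the dynamic. Section 4 gives the counterexamples and locates the gaps in the original argument. Section 5 proves the two replacements.

## 2 Strategic Games and Nash Connectedness

There are $n$ players. Player $i$ chooses from a compact rectangle $A_i$ of positive volume in a Euclidean space, and $A=A_1\times\cdots\times A_n$ is the state space. A game belongs to the class $\mathcal G$ if each utility $u_i:A\to\mathbb R$ is continuous, and strictly quasiconcave in $a_i$. The set $\mathcal N$ of pure Nash equilibria of such a game is compact, and it is nonempty by the Debreu–Fan–Glicksberg theorem [5]. A *neighborhood* of $\mathcal N$ means a relatively open subset of $A$ that contains $\mathcal N$.

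The gain to player $i$ from switching to the action $s$ at the state $a$ is

$$\Delta_i(a,s)=u_i(s,a_{-i})-u_i(a).$$

The move from $a$ to $(s,a_{-i})$ is an *improvement* if $\Delta_i(a,s)>0$. A *chain* is a finite, possibly empty, succession of improvements.¹

**Definition 1** (Nash Connectedness [6])**.** *A game in $\mathcal G$ is Nash connected if, for every state $a$ and every neighborhood $U$ of $\mathcal N$, some chain leads from $a$ into $U$.*

¹ The inequality in Definition 1 of [6] is printed in reverse. We follow the surrounding text and proofs there, in which the moving player gains.

## 3 The Stochastic Response Dynamic

### 3.1 Stochastic Responses

Define

$$q_T(d)=\frac1{1+e^{-d/T}}\quad(T>0),\qquad q_0(d)=\mathbf 1\{d>0\}.$$

In one step from the state $a$, a player $i$ is chosen uniformly and draws a candidate $s$ from the uniform distribution $\lambda_i$ on $A_i$. The candidate is accepted with probability $q_T(\Delta_i(a,s))$. Otherwise the state is unchanged. The transition kernel is therefore

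$$K^Tf(a)=f(a)+\frac1n\sum_{i=1}^n\int q_T(\Delta_i(a,s))\,\big[f(s,a_{-i})-f(a)\big]\,\lambda_i(ds),\tag{1}$$

and the probability of a rejection is

$$g^T(a)=1-\frac1n\sum_{i=1}^n\int q_T(\Delta_i(a,s))\,\lambda_i(ds).\tag{2}$$

We write $a^t$ for the state at time $t$, and call the process *noiseless* when $T=0$. At every noise level, an improvement is accepted with probability at least $1/2$.

### 3.2 Convergence to Stationarity

We use Doeblin's theorem [7, Chapter 16]. Suppose a Markov kernel $K$ satisfies $K^m(a,\cdot)\ge c\,\nu$ for all $a$, for some $m\ge1$, some $c>0$ and some probability measure $\nu$. Then $K$ has a unique invariant probability measure, and the law of the process converges to it in total variation from every initial state.

**Lemma 1.** *For a game in $\mathcal G$ and $T>0$, the kernel $K^T$ has a unique invariant probability measure $P^T$, and the law of $a^t$ converges to $P^T$ in total variation.*

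*Proof.* Gains are bounded, so all acceptance probabilities are at least some $\eta>0$. Letting players $1,\dots,n$ move in turn shows that $(K^T)^n(a,\cdot)\ge(\eta/n)^n\,\lambda_1\otimes\cdots\otimes\lambda_n$. □

### 3.3 The Claimed Convergence to Nash

Theorem 2 of [6] makes two assertions about every Nash connected game in $\mathcal G$.

- **Concentration.** $P^T(U)\to1$ as $T\to0$, for every neighborhood $U$ of $\mathcal N$.
- **Convergence.** $P^T$ has a weak limit as $T\to0$.

## 4 Where It Fails and Why

### 4.1 Failure of Concentration

Let $A_1=A_2=[-1,1]$. Write $a=(x,y)$ and $\|a\|=\max(|x|,|y|)$, and set

$$u_1(x,y)=40xy-x^2+y^2,\qquad u_2=-u_1.\tag{3}$$

Each utility is strictly concave in the player's own action, so the game is in $\mathcal G$. The gains are

$$\Delta_1(a,s)=(s-x)(40y-x-s),\qquad \Delta_2(a,s)=(s-y)(-40x-y-s).\tag{4}$$

Near the origin, the improvements that lead outward greatly outnumber all the moves that lead inward. To measure this, put

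$$\bar s=\min(|s|,1/64),\qquad v(s)=\bar s^{\,-2/3},\qquad V(x,y)=v(x)v(y).$$

**Lemma 2.** *In the game (3), for every $T\ge0$ and every state with $xy\ne0$,*

$$K^TV(a)-V(a)\le36-\tfrac14\|a\|^{-1/3}.$$

*Proof.* The quarter turn $(x,y)\mapsto(y,-x)$ exchanges the players and their utilities, so it preserves the dynamic. It also preserves $V$ and the norm. We may therefore assume $0<|x|\le y$. Put

$$Z=\bar y\,V(a)=\bar y^{1/3}\,\bar x^{-2/3}.$$

Since $\bar x\le\bar y\le\|a\|$, we have $Z\ge\|a\|^{-1/3}$. It suffices to prove that $K^TV(a)-V(a)\le36-Z/4$. By (1),

$$K^TV(a)-V(a)=\frac{v(y)}4\int_{-1}^1q_T(\Delta_1(a,s))\,[v(s)-v(x)]\,ds+\frac{v(x)}4\int_{-1}^1q_T(\Delta_2(a,s))\,[v(s)-v(y)]\,ds.$$

We first bound the positive contributions. We have

$$\int_{-1}^1[v(s)-v(x)]^+\,ds=2\int_0^{\bar x}\big(s^{-2/3}-\bar x^{-2/3}\big)\,ds=4\bar x\,v(x),$$

and likewise for $y$. As $q_T\le1$, the positive contributions total at most $(\bar x+\bar y)V(a)\le2Z$.

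If $\bar x>1/512$, then $Z\le\frac14\cdot64=16$. Hence $2Z\le36-Z/4$, as required.

If $\bar x\le1/512$, then $|x|=\bar x$. Consider player 1's candidates $s\in[8\bar y,32\bar y]\subset(0,1/2]$. They satisfy $s>x$ and $x+s\le33y$. By (4) they are improvements, so they are accepted with probability at least $1/2$. They also satisfy $\bar s\ge8\bar x$, so $v(s)\le v(x)/4$. Their contribution is thus at most

$$-\frac{v(y)}4\cdot24\bar y\cdot\frac12\cdot\frac34\,v(x)=-\frac94Z.$$

The total is at most $2Z-\frac94Z=-Z/4$. □

**Theorem 1.** *The game (3) is Nash connected, and the origin is its only Nash equilibrium. For all $T>0$ and $\epsilon>0$,*

$$P^T(\|a\|\le\epsilon)\le144\,\epsilon^{1/3}.$$

*In particular, every weak limit point of $P^T$ as $T\to0$ gives probability zero to the equilibrium.*

*Proof.* At the origin both gains equal $-s^2$, so the origin is an equilibrium. If $x\ne0$ and $xy\le0$, player 1 gains $x^2-40xy>0$ by moving to $0$. If $y\ne0$ and $xy\ge0$, player 2 gains $y^2+40xy>0$ by moving to $0$. Every state other than the origin falls under one of these cases. So there is no other equilibrium, and at most two improvements lead from any state to the origin.

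Start the process at $a^0=(1,1)$. Almost surely it never meets the axes. By Lemma 2 and induction, each $\mathbb EV(a^k)$ is finite and

$$0\le\mathbb EV(a^k)\le V(a^0)+36k-\frac14\sum_{t<k}\mathbb E\|a^t\|^{-1/3}.$$

Markov's inequality now gives

$$\frac1k\sum_{t<k}\Pr(\|a^t\|\le\epsilon)\le\epsilon^{1/3}\Big(144+\frac{4V(a^0)}k\Big).$$

By Lemma 1, the left side tends to $P^T(\|a\|\le\epsilon)$ as $k\to\infty$. This proves the bound. On open balls the bound passes to weak limits, and letting $\epsilon\to0$ gives the last assertion. □

### 4.2 Failure of Convergence

**Proposition 1.** *There is a Nash connected two player game in $\mathcal G$, with $u_1=u_2$, for which $P^T$ has no weak limit as $T\to0$.*

*Proof.* We use the following elementary fact. If $F$ is continuous on a compact rectangle, the probability measure with density proportional to $e^{F/T}$ concentrates on the maximizers of $F$ as $T\to0$. Indeed, outside a neighborhood of the maximizers we have $F\le\max F-2\delta$ for some $\delta>0$, while $F\ge\max F-\delta$ on a set of positive volume.

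Let $\Phi(x,y)=2xy-(x-y)^2$ on $[-1,1]^2$. Its maximizers are $\pm(1,1)$. Let $\nu_T$ be the $x$-marginal of the probability measure on $[0,1]\times[-1,1]$ with density proportional to $e^{\Phi/T}$. Each $\nu_T$ is atomless, and $\nu_T\to\delta_1$ as $T\to0$. We can therefore choose $0<T_k<1/k$ and $0=c_0<c_1<\cdots<1$ inductively so that

$$\nu_{T_k}\big((c_{k-1},c_k]\big)>1-1/k.$$

Given $c_{k-1}$, first take $T_k$ small and then take $c_k$ close to $1$. Let $w=2$ on the intervals $(c_{k-1},c_k]$ with $k$ even, and $w=1$ elsewhere on $[-1,1]$. Put $H(x)=\int_{-1}^xw$. The game is

$$A_1=[0,H(1)],\qquad A_2=[-1,1],\qquad u_1(z,y)=u_2(z,y)=\Phi(H^{-1}(z),y).$$

It lies in $\mathcal G$, since $\Phi$ is strictly concave in each variable and $H$ is an increasing homeomorphism. In the coordinates $x=H^{-1}(z)$ and $y$, a best response is twice the opponent's action, truncated to $[-1,1]$. Alternating best responses reach one of the equilibria $(0,0)$, $\pm(1,1)$ in finitely many steps. So the game is Nash connected.

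Since $q_T(d)=e^{d/T}q_T(-d)$, the density proportional to $e^{u_1/T}$ satisfies detailed balance, and is the density of $P^T$. Using $dz=w(x)\,dx$ and $\Phi(-x,-y)=\Phi(x,y)$, we find

$$\frac{P^T(x>0)}{P^T(x<0)}=\int w\,d\nu_T.$$

Along $T_k$, this ratio tends to $2$ for even $k$ and to $1$ for odd $k$. As $P^T$ concentrates on the two maximizers of $u_1$, the two subsequences have different weak limits. □

### 4.3 The Gaps in the Original Argument

The proof in [6] rules out unwanted invariant measures of $K^0$ by asserting that, for a Feller process on a compact space, the support of one ergodic measure cannot strictly contain that of another. This is false. The doubling map of the circle defines a Feller process, and both Lebesgue measure and the point mass at $0$ are ergodic for it. Separating the supports requires a further assumption, such as equicontinuity [9].

The proof also treats $P^T$ as convergent. Compactness gives only convergent subsequences, and Proposition 1 shows that the difference matters.

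## 5 The Main Results

### 5.1 Continuity and Accessibility

**Lemma 3.** *For a game in $\mathcal G$ and continuous $f$, both $K^Tf(a)$ and $g^T(a)$ are jointly continuous in $(T,a)\in[0,\infty)\times A$. Hence $K^Tf\to K^0f$ and $g^T\to g^0$ uniformly as $T\to0$.*

*Proof.* The function $(T,d)\mapsto q_T(d)$ is continuous except at $(0,0)$. Fix $a$. By strict quasiconcavity, the set $\{s:\Delta_i(a,s)=0\}$ contains no three collinear points, so it is null by Fubini's theorem. Now apply dominated convergence in (1) and (2). □

**Lemma 4.** *In a game in $\mathcal G$, let $W\subset A$ be open, and suppose that from every state some chain leads into $W$. Then there are $m\ge1$ and $\rho>0$ such that, for every initial state and every sequence of noise levels, the process visits $W$ by time $m$ with probability at least $\rho$.*

*Proof.* For bounded measurable $f\ge0$, define

$$Mf(a)=\frac1{2n}\sum_i\int\mathbf 1\{\Delta_i(a,s)>0\}\,f(s,a_{-i})\,\lambda_i(ds).$$

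Then $K^Tf\ge Mf$ for every $T$. So $f_k=M^k\mathbf 1_W$ is a lower bound for the probability of being in $W$ at time $k$. By Fatou's lemma and induction, each $f_k$ is lower semicontinuous.

Suppose the move from $a$ to $b$ is an improvement by player $i$, and $f_k(b)>0$. For $s$ near $b_i$, both $\Delta_i(a,s)$ and $f_k(s,a_{-i})$ are positive, so $f_{k+1}(a)>0$. Following chains backward, we see that the open sets $\{f_k>0\}$ cover $A$.

By compactness, $\max(f_0,\dots,f_m)$ is positive on $A$ for some $m\ge1$. Being lower semicontinuous, it has a positive minimum $\rho$. □

Starting the process from $P^T$ and using a union bound gives $P^T(W)\ge\rho/(m+1)$. Thus Nash connectedness does imply that $\inf_{T>0}P^T(U)>0$ for every neighborhood $U$ of $\mathcal N$.

### 5.2 Keeping the Hypothesis

The procedure proposed in Section 5.5 of [6] is the following. Fix a stage length $L$ and a *schedule*, meaning a sequence $T_1,T_2,\ldots\ge0$ that tends to zero at any rate.

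**Algorithm 1** (Annealing Until Stuck)**.**

1. *Choose an initial state and set $j=1$.*
2. *Run stage $j$: from the current state, take $L$ steps at noise level $T_j$.*
3. *If all $L$ candidates were rejected, stop and report the current state $a^{**}$.*
4. *Otherwise increase $j$ by one and return to step 2.*

**Theorem 2.** *Let $G\in\mathcal G$ be Nash connected. For every schedule and every neighborhood $U$ of $\mathcal N$, there are constants $m$, $C$ and $\theta<1$ such that, for every $L\ge m$ and every initial state, Algorithm 1 stops almost surely and*

$$\Pr(a^{**}\notin U)\le C\theta^L.$$

*Conversely, a game in $\mathcal G$ with this property is Nash connected.*

*Proof.* The function $g^0$ is continuous, equals $1$ on $\mathcal N$, and is less than $1$ elsewhere. Also $g^T\le(1+g^0)/2$. Since $A\setminus U$ is compact, there is $\beta\in(0,1)$ such that

$$g^T\le\beta\quad\text{on }A\setminus U,\text{ for all }T\ge0.$$

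Choose $\gamma\in(\sqrt\beta,1)$, and let $W=\{g^0>(1+\gamma)/2\}$, which is a neighborhood of $\mathcal N$. By Lemma 3 there is $j_0$ such that

$$g^{T_j}\ge\gamma\quad\text{on }W,\text{ for all }j>j_0.$$

By Nash connectedness, Lemma 4 applies to $W$. Take $m$ and $\rho$ from it, and let $L\ge m$.

Let the stages continue forever. Call a stage *silent* if all its candidates are rejected, and let $J$ be the index of the first silent stage. Fix $j>j_0$ and condition on the history before stage $j$. With probability at least $\rho$, the process visits $W$ during stage $j$. From the first such visit, it rejects every candidate until the end of stage $j+1$ with probability at least $\gamma^{2L}$. So stage $j+1$ is silent with conditional probability at least $\rho\gamma^{2L}$. Taking the stages in pairs, we obtain

$$\mathbb EJ\le j_0+\frac2{\rho\gamma^{2L}}.$$

In particular, the algorithm stops almost surely.

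A stage that begins outside $U$ is silent with conditional probability at most $\beta^L$. The event $\{J\ge j\}$ is determined before stage $j$ begins. Hence

$$\Pr(a^{**}\notin U)\le\sum_{j\ge1}\beta^L\Pr(J\ge j)=\beta^L\,\mathbb EJ\le\Big(j_0+\frac2\rho\Big)\Big(\frac\beta{\gamma^2}\Big)^L.$$

This is the required bound, with $\theta=\beta/\gamma^2$.

For the converse, use the schedule $T_j\equiv0$. The accepted moves then form a chain, and for large $L$ this chain ends in $U$ with positive probability. □

Theorem 2 applies in particular to the game (3). The algorithm finds its equilibrium even though the stationary distributions do not concentrate there.

### 5.3 Keeping Concentration

By Theorem 1, concentration of $P^T$ needs a stronger hypothesis than Nash connectedness.

**Definition 2** (Nash Trapping)**.** *A game in $\mathcal G$ is Nash trapping if, for every state $a$ and every neighborhood $U$ of $\mathcal N$, the noiseless process started at $a$ has positive probability of lying in $U$ at all sufficiently late times.*

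**Theorem 3.** *If $G\in\mathcal G$ is Nash trapping, then $P^T(U)\to1$ as $T\to0$ for every neighborhood $U$ of $\mathcal N$. If moreover $G$ has a unique equilibrium, then $P^T$ converges weakly to the point mass there.*

*Proof.* By compactness, it suffices to consider sequences $T_k\to0$ along which $P^{T_k}$ has a weak limit $P$. For continuous $f$, Lemma 3 gives

$$\int K^0f\,dP=\lim_k\int K^{T_k}f\,dP^{T_k}=\lim_k\int f\,dP^{T_k}=\int f\,dP.$$

So the noiseless process started from $P$ is stationary.

Let $B_t$ be the event that $a^r\in U$ for all $r\ge t$, and let $B=\bigcup_tB_t$. The events $B_t$ increase, and by stationarity they all have the same probability. Thus $B\setminus B_0$ is null. Since it contains $B\cap\{a^0\notin U\}$,

$$\int_{A\setminus U}\Pr(B\mid a^0=a)\,P(da)=0.$$

The integrand is positive by hypothesis, so $P(U)=1$. As $U$ is open, $P^{T_k}(U)\to1$. The statement about a unique equilibrium follows at once. □

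The hypothesis can often be checked from the improvements alone.

**Proposition 2.** *A game in $\mathcal G$ is Nash trapping in each of the following cases.*

*(a) Some continuous $\Phi:A\to\mathbb R$ strictly increases along every improvement.*

*(b) The game is Nash connected, and for every neighborhood $U$ of $\mathcal N$ there is a neighborhood $W$ of $\mathcal N$ such that all chains starting in $W$ stay in $U$.*

*Proof.* (a) The function $D=K^0\Phi-\Phi$ is continuous and nonnegative, and it is positive off $\mathcal N$. So $D\ge c$ on $A\setminus U$ for some $c>0$. Along the noiseless process, telescoping gives

$$c\sum_t\Pr(a^t\notin U)\le\sum_t\mathbb ED(a^t)\le\max\Phi-\min\Phi.$$

Hence the process is almost surely outside $U$ only finitely often.

(b) By Lemma 4, the noiseless process enters $W$ with positive probability. It then stays in $U$. □

The function in (a) is a continuous generalized ordinal potential in the sense of Monderer and Shapley [8]. This case includes the compatible games of [6, Section 6], where the logarithm of the joint density is a potential. It also includes the linear Cournot duopoly of [6, Section 8.1], with $\Phi=a_1+a_2-a_1^2-a_2^2-a_1a_2$. The game of Proposition 1 satisfies (a) as well, so Nash trapping alone does not make $P^T$ converge.

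## 6 Conclusion

For games in $\mathcal G$, Nash connectedness implies neither that the stationary distributions concentrate on the equilibria nor that they converge. Concentration is restored by Nash trapping, and convergence then follows when the equilibrium is unique. Nash connectedness remains the right condition for computation. It is necessary and sufficient for Algorithm 1 to approach the equilibria as the stage length grows, from every initial state and under every schedule, the noiseless one included.

## References

[1] J.-G. Attali. Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions. arXiv:2601.09880, 2026.

[2] M. Dindoš and C. Mezzetti. Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games and Economic Behavior*, 54:261–292, 2006.

[3] J.-C. Fort and G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM Journal on Control and Optimization*, 37:1456–1482, 1999.

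[4] J. W. Friedman and C. Mezzetti. Learning in games by random sampling. *Journal of Economic Theory*, 98:55–84, 2001.

[5] D. Fudenberg and J. Tirole. *Game Theory*. MIT Press, 1991.

[6] A. Gandhi. The stochastic response dynamic: A new approach to learning and computing equilibrium in continuous games. Manuscript, University of Chicago Graduate School of Business.

[7] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, London, 1993.

[8] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.

[9] M. Rosenblatt. Equicontinuous Markov operators. *Teoriya Veroyatnostei i ee Primeneniya*, 9:205–222, 1964.

[10] A. C. D. van Enter and W. M. Ruszel. Chaotic temperature dependence at zero temperature. *Journal of Statistical Physics*, 127:567–573, 2007.

[11] H. P. Young. The evolution of conventions. *Econometrica*, 61:57–84, 1993.
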